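# On Exact Equilibrium Play in Offline Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when offline reinforcement learning can avoid a polynomial dependence on the target accuracy. Wang, Cui and Du (2022) showed that finitely many trajectories identify an optimal policy of an MDP with a suboptimality gap. In a zero-sum Markov game, the optimal policy may be mixed and vary continuously with the unknown model, so it cannot be identified. We show that it can still be *played*.

Suppose the opponent does not see the dataset. Then $O\big(H^3\log(HSAB/\delta)/(P\Delta^2)\big)$ trajectories suffice to play, against every opponent, an episode whose law is within total variation $\delta$ of its law under the equilibrium policy. Here $P$ is a partial coverage coefficient, and $\Delta$ extends the usual gap to games. We prove a lower bound that matches up to the logarithm.

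In particular, suboptimality $\epsilon$ costs $O(\log(1/\epsilon))$ trajectories. The best previous rates were $\widetilde O(1/\epsilon)$ for matrix games and $\widetilde O(1/\epsilon^2)$ for offline Markov games. Under unilateral concentrability we obtain an $\widetilde O(1/\epsilon)$ rate. Finally, for any $g(N)=o(N)$, one algorithm eventually attains suboptimality $e^{-g(N)}$ on every covered game, with no gap assumption. This cannot be improved to an exponential rate.

## 1 Introduction

Offline reinforcement learning asks for a good policy from a fixed set of logged trajectories. When the log covers an optimal policy, pessimistic value iteration finds an $\epsilon$-optimal policy from $\widetilde O(1/\epsilon^2)$ trajectories, which is optimal in the worst case (Rashidinejad et al., 2021; Li et al., 2022).

Wang, Cui and Du (2022) showed that a suboptimality gap $\Delta$ changes the picture. The rate improves to $\widetilde O(1/\epsilon)$ under single-policy concentrability. If everything that optimal policies visit is logged with probability at least $P$, then $\widetilde O(H^3/(P\Delta^2))$ trajectories yield an exactly optimal policy.

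These results appear to depend on discreteness: once the estimation error falls below the gap, the greedy action is correct. With an opponent or a constraint, optimal behavior is often randomized. The optimal probabilities then inherit the $N^{-1/2}$ estimation error, and computing an $\epsilon$-equilibrium takes $\Omega(1/\epsilon^2)$ samples even for matching pennies (Maiti et al., 2023a). Is exact optimality from finite data limited to deterministic policies?

We show that it is not. A player must draw actions with the right probabilities, but need not know those probabilities. If the dataset is private, its sampling noise is one more source of private randomness. Our algorithm arranges that this noise and the player's own coins together produce the equilibrium distribution. The opponent may know the true game and the algorithm, and may react to everything that happens during the episode.

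### 1.1 Main Contributions

Table 1 summarizes the results.

1. **Exact play.** We extend the gap to simultaneous-move games. The sample size with which Wang, Cui and Du identify a deterministic policy then suffices to play a mixed equilibrium (Theorem 4.1). The numbers of states and actions enter only through a logarithm. The algorithm needs to know neither $P$ nor $\Delta$.

2. **A matching lower bound.** Exact play requires $\Omega(H^3/(P\Delta^2))$ trajectories (Theorem 7.1). Privacy of the data is also necessary (Proposition 7.2).

3. **Weaker assumptions.** Unilateral concentrability gives a uniform $\widetilde O(1/\epsilon)$ rate (Theorem 5.1). Without a gap, we determine the best rate that one algorithm can attain on every fixed game (Theorem 5.2 and Proposition 7.3). The upper bound also holds for constrained MDPs.

4. **A horizon-free perturbation bound.** The main technical step shows that the equilibrium is a holomorphic function of the rewards on a complex ball of radius $\Omega(\Delta)$, measured in a martingale norm (Lemma 6.2).

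| Condition | Goal | Upper bound | Lower bound |
|---|---|---|---|
| $P,\Delta$ | $\mathrm{Err}\le\delta$ | $O\Big(\frac{H^3\log(HSAB/\delta)}{P\Delta^2}\Big)$ | $\Omega\Big(\frac{H^3+H^2\log(1/\delta)}{P\Delta^2}\Big)$ |
| $P,\Delta$ | $\mathrm{Subopt}\le\epsilon$ | $O\Big(\frac{H^3\log(HSAB/\epsilon)}{P\Delta^2}\Big)$ | $\Omega\Big(\frac{H^2\log(\Delta/\epsilon)}{P\Delta^2}\Big)$ |
| $C^*,\Delta$ | $\mathrm{Subopt}\le\epsilon$ | $\widetilde O\Big(\frac{H^{7/2}SKC^*}{\sqrt\kappa\,\Delta\epsilon}\Big)$ | $\Omega\Big(\frac{H^2SC^*}{\Delta\epsilon}\Big)$ (Wang et al., 2022) |
| $C^*<\infty$, fixed game | decay of $\mathrm{Subopt}$ | $e^{-g(N)}$ for any $g=o(N)$ | $e^{-\Omega(N)}$ is impossible |

*Table 1. The first three rows count trajectories. The criteria are defined in Section 3.2. $K$ is the largest support size of the equilibrium policy, and $\kappa$ is its smallest positive probability. Both equal 1 in an MDP.*

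## 2 Related Work

**Gap-dependent Bounds in Offline Learning.** Our starting point is Wang et al. (2022). Hu et al. (2021) derive fast rates from margin conditions, and Nguyen-Tang et al. (2022) treat linear MDPs. All of these settings admit deterministic optimal policies. So do the turn-based games studied online by Dou et al. (2021).

**Offline Markov Games.** Cui and Du (2022) introduced unilateral coverage. They and Yan et al. (2022) prove $\widetilde O(1/\epsilon^2)$ bounds, which hold even if the opponent sees the data. Chen et al. (2026) obtain an $\widetilde O(1/\epsilon)$ rate for KL-regularized games.

**Fast Rates for Randomized Policies.** The closest result is that of Jiang and Zhang (2026). They estimate an equilibrium of a matrix game with bias $\epsilon$ from $\widetilde O(1/\epsilon)$ samples by repeatedly solving linear programs. Jiang and Ye (2024) obtain this rate for constrained MDPs. Maiti et al. (2023b) obtain polylogarithmic Nash regret in repeated matrix games with noisy feedback on the full matrix. We know of no earlier bound for unknown mixed equilibria that is logarithmic in $1/\epsilon$.

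**Sources of the Techniques.** Sampling with a probability that one cannot compute is the Bernoulli factory problem (Keane and O'Brien, 1994). Nacu and Peres (2005) connect exponentially fast factories to analyticity, and Dughmi et al. (2017) use factories to obtain exact incentive compatibility. These works suggest an exponential rate for a fixed nondegenerate game. The difficulty here is to obtain the optimal polynomial cost over many steps, under partial coverage.

Cancelling real noise with imaginary noise is a classical debiasing device (Stefanski, 1989). We use a version based on the zeros of the truncated exponential (Szegő, 1924). We prove what we need about it and claim no novelty for that tool.

Our gap is an error-bound constant of the kind used by Gilpin et al. (2012). For related condition numbers of linear programs, see Cheung et al. (2003). Lemma 6.2 is modeled on the small-data argument for quadratic backward stochastic differential equations (Tevzadze, 2008). The subsampling and the variance bound in Appendix B follow Li et al. (2022).

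## 3 Preliminaries

**Notations.** $\mathcal P(\mathcal X)$ is the set of distributions on $\mathcal X$, and $\mathrm{TV}$ is total variation distance. $\mathbf 1$ is the all-ones vector and $e_a$ is a coordinate vector. Transposition does not conjugate. For complex $X$, $\mathrm{Var}(X)=\mathbb E|X-\mathbb EX|^2$. The letters $c,C,C_0$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors.

### 3.1 Markov Games

A zero-sum Markov game has $S$ states, horizon $H$ and initial distribution $p_0$. At each step, the learner and the opponent simultaneously choose actions $a$ and $b$. Their action sets may depend on the step and state, and have sizes at most $A$ and $B$.

A *tuple* $z=(h,s,a,b)$ has a known reward $r_z\in[0,1]$ and an unknown next-state law $p_z$. The learner maximizes the total reward. MDPs are the case $B=1$.

**Policies and Values.** Policies may depend on the history unless they are called Markov. For policies $\pi,\nu$, let $\mathbb P^{\pi,\nu}$ be the law of the trajectory, $d^{\pi,\nu}(z)$ the probability of visiting $z$, and $V_0^{\pi,\nu}$ the expected total reward. Put $V^*_{H+1}=0$ and
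$$Q^*(z)=r_z+p_z^\top V^*_{h+1},\qquad V_h^*(s)=\text{the value of the matrix }Q_h^*(s)=\big(Q^*(h,s,a,b)\big)_{a,b}.$$
Equilibria of these matrices form a Markov equilibrium $(\pi^*,\nu^*)$, whose value is $V_0^*=p_0^\top V_1^*$.

**Sub-optimality Gap.** Suppose a real matrix $Q$ has a unique equilibrium $(x,y)$ and value $v$. Let $\mathrm{gap}(Q)$ be the supremum of the $\gamma$ such that, for all mixed strategies $x',y'$,
$$v-\min_b(Q^\top x')_b\ge\gamma\,\mathrm{TV}(x',x),\qquad \max_a(Qy')_a-v\ge\gamma\,\mathrm{TV}(y',y).$$
The gap is positive, because each left side is convex and piecewise linear with a unique zero. If the equilibrium is not unique, set $\mathrm{gap}(Q)=0$.

Define $\mathrm{gap}_{\min}=\min_{h,s}\mathrm{gap}(Q_h^*(s))$. For an MDP with unique optimal actions, this is the usual minimum gap. Throughout, $\Delta\in(0,1]$ denotes a lower bound on $\mathrm{gap}_{\min}$.

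### 3.2 Offline Learning

The dataset $\mathcal D$ consists of $N$ independent trajectories from an unknown joint behavior policy $\mu$, with visitation probabilities $d^\mu$. We take $N$ even. An algorithm maps $\mathcal D$ to a policy $\hat\pi$. We measure it by
$$\mathrm{Subopt}=V_0^*-\min_\nu\mathbb E\big[V_0^{\hat\pi,\nu}\big],\qquad \mathrm{Err}=\sup_\nu\mathrm{TV}\Big(\mathbb E\big[\mathbb P^{\hat\pi,\nu}\big],\ \mathbb P^{\pi^*,\nu}\Big),$$
where $\mathbb E$ averages over the data and the algorithm's coins. Choosing $\nu$ outside the expectation expresses that the opponent sees neither $\mathcal D$ nor $\hat\pi$.

In an MDP, $\mathrm{Subopt}$ is the usual expected suboptimality. The bound $\mathrm{Err}\le\delta$ says that the episode can be coupled to coincide with one played by $\pi^*$ with probability at least $1-\delta$. Hence $\mathrm{Subopt}\le H\cdot\mathrm{Err}$.

**Assumptions.** Call a tuple or a pair $(h,s)$ *reachable* if $(\pi^*,\nu)$ visits it with positive probability for some $\nu$.

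**Assumption 3.1 (Uniform unilateral coverage).** $P:=\min\{d^\mu(z):z\text{ is reachable}\}>0$.

**Assumption 3.2 (Unilateral concentrability).** $C^*:=\sup_{\nu,z}d^{\pi^*,\nu}(z)/d^\mu(z)<\infty$, where $0/0=0$.

Neither assumption requires data on learner actions that $\pi^*$ never takes. For MDPs with unique optimal actions, they are the two assumptions of Wang et al. (2022).

### 3.3 Debiased VI-LCB

For $m\ge1$, define complex weights $w_{m,1},\dots,w_{m,m}$ by
$$\prod_{i=1}^m(1+w_{m,i}t)=\sum_{j=0}^m\frac{t^j}{j!}.\tag{1}$$
For example, the weights for $m=2$ are $(1\pm\mathrm i)/2$. With these weights, both the average of two i.i.d. samples and its square are unbiased, for the mean and the squared mean respectively.

The *equalization system* of a complex matrix $Q$ is the linear system in $(x,v)$
$$Q^\top x=v\mathbf 1,\qquad \mathbf 1^\top x=1.\tag{2}$$
Set $\iota=\log(25H^3SAB/\delta)$ and $n_0=C_0H^3\iota/\Delta^2$, with $C_0$ sufficiently large.

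**Algorithm 1 (Debiased VI-LCB).** The inputs are $\mathcal D$, $\delta\in(0,1)$ and $\Delta$.

1. *Subsampling.* Split the trajectories into halves with visit counts $N^{\rm aux}$ and $N^{\rm main}$. Set $n(z)=\lfloor N^{\rm aux}(z)/6\rfloor$ if $N^{\rm aux}(z)\ge72\iota$, and $n(z)=0$ otherwise. If $2n(z)>N^{\rm main}(z)$ for some $z$, output any policy.

   Otherwise, take the first $n(z)$ next states observed from $z$ in the main half as the *pilot sample*. From the following ones, form $H$ *folds* of size $\lfloor n(z)/H\rfloor$.

2. *Pessimistic pass.* Work backward from $\underline V_{H+1}=0$. Set $\underline Q(z)=0$ if $n(z)=0$, and otherwise
$$\underline Q(z)=\max\Big\{0,\ r_z+\hat p_z^\top\underline V_{h+1}-\sqrt{2\hat\sigma_z^2\iota/n(z)}-5H\iota/n(z)\Big\}.$$
Here $\hat p_z$ is the empirical law of the pilot sample, and $\hat\sigma_z^2$ is the unbiased sample variance of $\underline V_{h+1}$ on it. Let $\underline V_h(s)$ be the value of $\underline Q_h(s)$. Let $(\underline\pi_h(s),\underline\nu_h(s))$ be an equilibrium, with supports $I_h(s)$ and $J_h(s)$.

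3. *Trusted states.* Call $(h,s)$ *trusted* if $\mathrm{gap}(\underline Q_h(s))\ge\Delta/2$ and $n(h,s,a,b)\ge n_0$ for all $a\in I_h(s)$ and all $b$.

4. *Complex passes.* For each $t=1,\dots,H$, do the following using only fold $t$.
   - Let $\tilde p_z=\sum_iw_{m,i}e_{s_i'}$, where $s'_1,\dots,s'_m$ are the fold's samples from $z$. An empty sum is zero.
   - Work backward from $\tilde V_{H+1}=0$. At a trusted $(h,s)$, let $(\tilde x_h(s),\tilde V_h(s))$ solve (2) for the matrix $(r_z+\tilde p_z^\top\tilde V_{h+1})$ on $I_h(s)\times J_h(s)$. If the state is untrusted or there is no unique solution, use $(\underline\pi_h(s),\underline V_h(s))$.
   - For every $s$, output $\hat\pi_t(s)=\mathrm{Re}\,\tilde x_t(s)$ if this vector is nonnegative, and $\underline\pi_t(s)$ otherwise.

## 4 Playing an Exact Equilibrium with Assumption 3.1

**Theorem 4.1.** *Suppose $\mathrm{gap}_{\min}\ge\Delta$ and Assumption 3.1 holds. If*
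$$N\ge C\,\frac{H^3\log(25H^3SAB/\delta)}{P\Delta^2},$$
*then Algorithm 1 has $\mathrm{Err}\le\delta$, and hence $\mathrm{Subopt}\le H\delta$. With probability at least $1-\delta$, its output uses only actions in the support of $\pi^*$ at every reachable state. The same conclusions hold for the variant that trusts every state, which does not use $\Delta$.*

For MDPs with unique optimal actions, this recovers the exact identification bound of Wang et al. (2022). In a game, the output for a given dataset can still be at distance of order $N^{-1/2}$ from $\pi^*$. The law of the resulting play is what is exponentially accurate.

*Sketch of Proof.* The gap makes equilibrium supports stable, so the pessimistic pass finds them at every reachable state. On these supports, the equilibrium solves a recursion of linear systems and is holomorphic in the model. The weights (1) make the plug-in value of a holomorphic function unbiased up to an exponentially small error. Lemma 6.2 shows that $O(H^2\iota/\Delta^2)$ samples per tuple are enough for this.

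A separate fold for each step makes the errors at different steps independent. The opponent therefore cannot use the learner's early actions to predict its later ones. The full proof is in Appendix B.

**Repeated play.** One dataset serves any number of episodes whose opponents do not observe the other episodes. If a single opponent observes $T$ episodes, we can split the data into $T$ parts and apply the theorem with $\delta/T$. The resulting factor $T$ is necessary for exact play (Appendix C.2).

## 5 Upper Bounds with Assumption 3.2

Rare states can make $P$ very small. The next bound does not involve $P$. Let $K$ be the largest support size among the $\pi_h^*(s)$, and let $\kappa$ be their smallest positive entry.

**Theorem 5.1.** *Suppose $\mathrm{gap}_{\min}\ge\Delta$ and Assumption 3.2 holds. Let $\epsilon\in(0,1)$ and $\delta=\epsilon/(2H)$. Algorithm 1 has $\mathrm{Subopt}\le\epsilon$ whenever*
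$$N\ge C\,\frac{H^{7/2}SKC^*\iota}{\sqrt\kappa\,\Delta\epsilon}.$$
*Moreover, $\kappa\ge\Delta/(2H)$ always holds.*

The dependence on $1/\epsilon$ is necessary already for MDPs, by the lower bound of Wang et al. (2022) with duplicate actions merged.

We now drop the gap and allow arbitrary ties and degeneracies.

**Theorem 5.2.** *Fix the states, actions, horizon and rewards, and any nonnegative $g(N)=o(N)$. There is one algorithm with the following property. On every instance in which some optimal policy satisfies Assumption 3.2, it has $\mathrm{Subopt}\le e^{-g(N)}$ for all sufficiently large $N$.*

*The same holds for constrained MDPs with known costs in $[0,1]$ and known budgets, provided some optimal feasible policy is covered. In that case, each expected total cost also exceeds its budget by at most $e^{-g(N)}$.*

Here the threshold on $N$ depends on the instance, and we make no claim of computational efficiency. The proof is in Appendix D.

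## 6 Main Proof Techniques

The three lemmas of this section are proved in Appendix A.

### 6.1 Complex Perturbations of a Stage Game

The gap is defined by real inequalities, but it also controls complex perturbations. It does so in relative error, with no dependence on the number of actions.

**Lemma 6.1.** *Let $Q$ have $\mathrm{gap}(Q)\ge\gamma>0$, a fully mixed equilibrium $(x,y)$ and value $v$. Let $E$ be a complex matrix with entries of modulus at most $\gamma/6$. Then the equalization system of $Q+E$ is square and nonsingular. Its solution $(\tilde x,\tilde v)$ satisfies*
$$|\tilde x_a-x_a|\le\frac{x_a}2\quad\text{for all }a,\qquad |\tilde v-v-x^\top Ey|\le\frac3\gamma\,\mathrm{Var}_{a\sim x,\,b\sim y}(E_{ab}).$$

### 6.2 A Horizon-free Radius of Analyticity

The first three steps of Algorithm 1 determine a *stopped game*. Put $V^\circ_{H+1}=0$.

- At an untrusted state, put $V_h^\circ(s)=\underline V_h(s)$ and $\pi_h^\circ(s)=\underline\pi_h(s)$.
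- At a trusted state, let $Q_h^\circ(s)$ be the matrix $(r_z+p_z^\top V^\circ_{h+1})$ with rows $I_h(s)$ and all columns. Let $V_h^\circ(s)$ be its value and $(\pi_h^\circ(s),\nu_h^\circ(s))$ an equilibrium.

Call $z=(h,s,a,b)$ *active* if $(h,s)$ is trusted and $(a,b)\in I_h(s)\times J_h(s)$. Let $\mathbb E^\circ_{h,s}$ denote expectation over a trajectory that starts at $(h,s)$ and follows $(\pi^\circ,\nu^\circ)$ until time $\tau$. Here $\tau$ is the first untrusted step, or $H+1$ if there is none. For a complex array $\xi$ on the active tuples, define the norm
$$\|\xi\|_*=\max\Bigg\{\max_z|\xi(z)|,\ \max_{(h,s)\text{ trusted}}\bigg(\mathbb E^\circ_{h,s}\Big|\sum_{k=h}^{\tau-1}\xi(z_k)\Big|^2\bigg)^{1/2}\Bigg\}.$$

Set $V^\xi=V^\circ$ at untrusted states and at step $H+1$. At trusted states, define $(x_h^\xi(s),V_h^\xi(s))$ backward by solving (2) for the matrix $(r_z+\xi(z)+p_z^\top V^\xi_{h+1})$ on $I_h(s)\times J_h(s)$.

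**Lemma 6.2.** *Suppose that at every trusted state, $Q_h^\circ(s)$ has gap at least $\gamma>0$ and equilibrium supports $I_h(s),J_h(s)$. Put $\rho=\gamma/18$. If $\|\xi\|_*\le\rho$, then all the systems above are nonsingular, and*
$$|V_h^\xi(s)-V_h^\circ(s)|\le2\rho,\qquad |x_h^\xi(s)_a-\pi_h^\circ(s)_a|\le\tfrac12\pi_h^\circ(s)_a.$$
*In particular, $x^\xi$ is holomorphic on $\{\|\xi\|_*<\rho\}$.*

Real Bellman operators are nonexpansive, but their complex extensions need not be. Adding up $H$ quadratic remainders would give a radius of only $\gamma/H$. We avoid this loss because the remainder in Lemma 6.1 is a variance, and these variances sum to at most the variance of a single martingale.

### 6.3 Removing the Bias

**Lemma 6.3.** *The weights (1) sum to 1 and satisfy $|w_{m,i}|\le4/m$.*

*Let $\zeta\in\mathbb C^d$ consist of independent blocks $\sum_{i=1}^{m_l}w_{m_l,i}Y_{l,i}$ with $m_l\ge m$. Suppose that in each block the $Y_{l,i}$ are i.i.d. centered vectors with $\|Y_{l,i}\|_\infty\le M$. Let $f$ be holomorphic with $|f|\le1$ on $\{\|\cdot\|_\infty<\lambda\}$, where $\lambda\le M$. Then*
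$$\Big|\mathbb E\big[f(\zeta)\,\mathbb I\{\|\zeta\|_\infty\le\lambda/2\}\big]-f(0)\Big|\le13d\exp\Big(-\frac{m\lambda^2}{768M^2}\Big).$$

We apply this lemma to one step of the game at a time. Thus we never need an entire transition vector to be accurate, which would cost a polynomial factor in $S$.

## 7 Lower Bounds

**Theorem 7.1.** *Let $H\ge4$, $\Delta\le1/4$ and $P\le1/32$. Consider all instances with horizon $H$, $S\le5$, $A\le3$, $B\le2$, gap at least $\Delta$ and uniform coverage at least $P$. An algorithm with $\mathrm{Err}\le\delta\le1/8$ on all of them needs*
$$N\ge c\,\frac{H^3+H^2\log(1/\delta)}{P\Delta^2}.$$
*An algorithm with $\mathrm{Subopt}\le\epsilon\le\Delta/8$ on all of them needs $N\ge cH^2\log(\Delta/\epsilon)/(P\Delta^2)$.*

Two factors of $H$ come from estimating a continuation value. The third arises because the opponent can make the learner produce $\Omega(H)$ independent actions whose probabilities all depend on that value.

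The next two results show that privacy is needed, and that Theorem 5.2 is optimal.

**Proposition 7.2.** *For every $N$ and every algorithm, some instance with $H=3$, $\mathrm{gap}_{\min}\ge1/4$ and $P\ge1/32$ satisfies*
$$\mathbb E\big[V_0^*-\min_\nu V_0^{\hat\pi,\nu}\big]\ge\frac1{32\sqrt N}.$$

**Proposition 7.3.** *There is a family of fully covered games $(\mathcal M_\theta)_{\theta\in[0,1]}$ with $H=2$ and the following property. If an algorithm has exponentially decaying $\mathrm{Subopt}$ on $\mathcal M_0$, then its $\mathrm{Subopt}$ does not tend to zero on some $\mathcal M_\theta$.*

Proposition 7.2 is a version of a known phenomenon (Maiti et al., 2023a), included for comparison. All three proofs are in Appendix C.

## 8 Conclusion

Exact optimality from finite offline data extends to randomized policies when the data are private. In zero-sum Markov games its cost is $H^3/(P\Delta^2)$, up to one logarithm.

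Several questions remain. For $\mathrm{Subopt}$, our bounds under Assumption 3.1 differ by a factor $H$, and we do not claim that Theorem 5.1 is tight in $H$, $K$ or $\kappa$. Our explicit bounds also require unique stage equilibria, whereas Wang et al. (2022) allow ties in MDPs. A quantitative form of Theorem 5.2 would address this.

## A Gap-dependent Perturbation Analysis

### A.1 Stability of the Supports

**Lemma A.1.** *Let $\gamma>0$, and let $I,J$ be nonempty sets of rows and columns. A real matrix $Q$ has gap at least $\gamma$ and equilibrium supports $I,J$ if and only if*
$$\max_{b\in J}(-Q^\top u)_b\ge\tfrac\gamma2\|u\|_1\quad\text{whenever }\mathbf 1^\top u=0\text{ and }u\ge0\text{ off }I,\tag{3}$$
$$\max_{a\in I}(Qu')_a\ge\tfrac\gamma2\|u'\|_1\quad\text{whenever }\mathbf 1^\top u'=0\text{ and }u'\ge0\text{ off }J.\tag{4}$$
*These properties survive the deletion of rows outside $I$ and columns outside $J$.*

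*Suppose they hold, that $|Q'-Q|\le\eta<\gamma/2$ on the rows in $I$, and that $Q'\le Q$ on the other rows. Then $Q'$ has supports $I,J$ and gap at least $\gamma-2\eta$.*

*Proof.* Suppose $Q$ has gap at least $\gamma$, with equilibrium $(x,y)$ and supports $I,J$. Every matrix game has a strictly complementary equilibrium (Goldman and Tucker, 1956). By uniqueness, $(Q^\top x)_b=v$ holds exactly for $b\in J$. Applying the definition of the gap to $x+tu$ for small $t>0$ gives (3). The proof of (4) is symmetric.

Conversely, assume (3) and (4). By (3), the subspace
$$\big\{\big((Q^\top u)_J,\ u_{I^c}\big):\mathbf 1^\top u=0\big\}$$
contains no nonzero nonnegative vector. By Stiemke's lemma, it is orthogonal to a strictly positive vector $(y,g)$. Scale this vector so that $y$ sums to 1, and extend $y$ and $g$ by zeros. Then $Qy+g=v\mathbf 1$ for some $v$. So $Qy\le v\mathbf 1$, with equality on $I$.

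Symmetrically, some distribution $x$ with support $I$ has $Q^\top x\ge v'\mathbf 1$, with equality on $J$. Hence $v=x^\top Qy=v'$, and $(x,y)$ is an equilibrium. Taking $u=x'-x$ and $u'=y'-y$ gives the two inequalities that define the gap. These also imply uniqueness.

Deleting rows or columns only restricts the vectors $u,u'$. Replacing $Q$ by $Q'$ lowers the left sides of (3) and (4) by at most $\eta\|u\|_1$ and $\eta\|u'\|_1$. ∎

### A.2 Proof of Lemma 6.1

Here $I$ and $J$ contain all rows and columns. By (3), $Q^\top$ maps $\mathbf 1^\perp$ injectively into $y^\perp$. By (4), $Q$ maps $\mathbf 1^\perp$ injectively into $x^\perp$. So $Q$ is square and both maps are bijections.

Define real matrices $\Gamma,\Gamma'$, with ranges in $\mathbf 1^\perp$, by
$$Q^\top\Gamma f=f-(y^\top f)\mathbf 1,\qquad Q\Gamma'g=g-(x^\top g)\mathbf 1.$$
Evaluating $(\Gamma f)^\top Q(\Gamma'g)$ in two ways gives $\Gamma'=\Gamma^\top$. Hence $\mathbf 1^\top\Gamma=0$ and $\Gamma\mathbf 1=0$.

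Apply (3) to $u=\Gamma e_b$, for which $-Q^\top u=y_b\mathbf 1-e_b$. Apply (4) to $u'=-\Gamma^\top e_a$, for which $Qu'=x_a\mathbf 1-e_a$. This gives
$$\sum_a|\Gamma_{ab}|\le\frac{2y_b}\gamma,\qquad\sum_b|\Gamma_{ab}|\le\frac{2x_a}\gamma.\tag{5}$$

The equalization system of $Q+E$ says that $\tilde x-x\in\mathbf 1^\perp$ and $Q^\top(\tilde x-x)=-E^\top\tilde x+(\tilde v-v)\mathbf 1$. Pairing with $y$ shows that it is equivalent to
$$\tilde v=v+\tilde x^\top Ey,\qquad \tilde x=x-\Gamma E^\top\tilde x.$$
Use the norm $\|u\|_x=\max_a|u_a|/x_a$, which dominates $\|u\|_1$. By (5), $\Gamma E^\top$ has operator norm at most $(2/\gamma)(\gamma/6)=1/3$. The Neumann series gives a unique solution, with $\|\tilde x-x\|_x\le1/2$.

The remainder is
$$q=\tilde v-v-x^\top Ey=-(Ey)^\top\Gamma(E^\top\tilde x).$$
The last expression is unchanged if $E$ is replaced by $E_0=E-(x^\top Ey)\mathbf 1\mathbf 1^\top$. Cauchy–Schwarz and (5) give
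$$|q|\le\frac2\gamma\Big(\sum_ax_a|(E_0y)_a|^2\Big)^{1/2}\Big(\sum_by_b|(E_0^\top\tilde x)_b|^2\Big)^{1/2}.$$
By Jensen's inequality and $|\tilde x_a|\le\frac32x_a$, the two sums are at most $\mathrm{Var}(E_{ab})$ and $\frac94\mathrm{Var}(E_{ab})$. ∎

### A.3 Proof of Lemma 6.2

Write $f_k=V_k^\xi-V_k^\circ$. For an active $z=(k,s,a,b)$, put $E(z)=\xi(z)+p_z^\top f_{k+1}$. Let $\bar E_k(s)$ and $\omega_k(s)$ be the mean and variance of $E(z)$ under $\pi_k^\circ(s)\otimes\nu_k^\circ(s)$. Put $q_k=f_k-\bar E_k$.

We prove by backward induction on $h$ that the systems at step $h$ are nonsingular, and that at trusted states
$$U_h(s):=\mathbb E^\circ_{h,s}\sum_{k=h}^{\tau-1}|q_k(s_k)|\le\rho,\qquad |f_h(s)|\le2\rho.$$

Assume this holds after step $h$. Then $|E(z)|\le3\rho=\gamma/6$ at all steps $k\ge h$. Lemma 6.1, applied to the submatrices on the supports, gives nonsingularity and the claimed bound on $x^\xi_k$. It also gives $|q_k|\le3\omega_k/\gamma$.

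Start a trajectory at a trusted $(h,s)$, and put
$$X=\sum_{k=h}^{\tau-1}\xi(z_k)+\sum_{k=h+1}^{\tau-1}q_k(s_k).$$
Since $f_\tau(s_\tau)=0$, telescoping gives
$$X=\bar E_h(s)+\sum_{k=h}^{\tau-1}\big[E(z_k)-\bar E_k(s_k)\big]+\sum_{k=h}^{\tau-1}\big[f_{k+1}(s_{k+1})-p_{z_k}^\top f_{k+1}\big].\tag{6}$$
The brackets are martingale differences when actions and next states are revealed in turn. By orthogonality,
$$\mathbb E^\circ_{h,s}\sum_{k=h}^{\tau-1}\omega_k(s_k)\le\mathbb E^\circ_{h,s}|X|^2.$$

The first sum in $X$ has $L^2$ norm at most $\rho$. For the second, the Markov property and the induction hypothesis give
$$\mathbb E^\circ_{h,s}\Big(\sum_{h<k<\tau}|q_k(s_k)|\Big)^2\le2\,\mathbb E^\circ_{h,s}\sum_{h<k<\tau}|q_k(s_k)|\,U_k(s_k)\le2\rho^2.$$
Thus $\mathbb E^\circ_{h,s}|X|^2\le(1+\sqrt2)^2\rho^2\le6\rho^2$, and $U_h(s)\le18\rho^2/\gamma=\rho$.

Finally, taking expectations in (6) gives
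$$f_h(s)=\mathbb E^\circ_{h,s}\sum_{k=h}^{\tau-1}\big(\xi(z_k)+q_k(s_k)\big),$$
so $|f_h(s)|\le2\rho$. This closes the induction. Holomorphy follows from Cramer's rule. ∎

### A.4 Proof of Lemma 6.3

**The weights.** For $|t|\le m/4$,
$$\Big|e^t-\sum_{j\le m}\frac{t^j}{j!}\Big|\le4^{-m}e^m<e^{-m/4}\le|e^t|.$$
So the zeros $-1/w_{m,i}$ of (1) lie outside this disc, and $|w_{m,i}|\le4/m$. The logarithm of (1) is $t+O(t^{m+1})$. Hence $\sum_iw_{m,i}=1$, and $\sum_iw_{m,i}^j=0$ for $2\le j\le m$.

**Moments.** Fix $\theta\in\mathbb C^d$, with blocks $\theta_l$. Near $t=0$, write $\log\mathbb Ee^{t\theta_l^\top Y_{l,1}}=\sum_{j\ge2}c_{l,j}t^j$. By independence,
$$\log\mathbb Ee^{t\theta^\top\zeta}=\sum_l\sum_{j\ge2}c_{l,j}\Big(\sum_iw_{m_l,i}^j\Big)t^j=O(t^{m+1}).$$
So $\mathbb E(\theta^\top\zeta)^j=0$ for $1\le j\le m$ and all $\theta$. Comparing coefficients in $\theta$, every monomial in $\zeta$ of degree between 1 and $m$ has mean zero.

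**Truncation.** Put $X=\|\zeta\|_\infty/\lambda$, $L=m\lambda^2/(64M^2)$ and $k=\lfloor L/8\rfloor\le m$. Hoeffding's inequality for the real and imaginary parts gives $\Pr(LX^2>u)\le4de^{-u}$.

Expand $f=\sum_jf_j$ into homogeneous polynomials. Cauchy's estimate on complex lines gives $|f_j(\zeta)|\le X^j$. The polynomial $f_{\le k}=\sum_{j\le k}f_j$ satisfies $\mathbb Ef_{\le k}(\zeta)=f(0)$.

On $\{X\le1/2\}$ we have $|f-f_{\le k}|\le2^{-k}$. On $\{X>1/2\}$ we have
$$|f_{\le k}|\le2(2X)^k\le2e^{2kX^2}\le2e^{LX^2/4}.$$
Integrating the tail bound, the total error is at most
$$2^{-k}+2\,\mathbb E\big[e^{LX^2/4}\,\mathbb I\{LX^2>L/4\}\big]\le2^{1-L/8}+\tfrac{32}3d\,e^{-3L/16}\le13d\,e^{-L/12}.\qquad∎$$

## B Analysis of Debiased VI-LCB

### B.1 Proof Preparation

Put $Z=HSAB$, so that $25H^2Ze^{-\iota}=\delta$. Put $\bar n(z)=\max\{n(z),\iota\}$.

Generate the main half by attaching to each tuple an infinite list of independent draws from $p_z$, and reading the next entry at each visit. The *ideal algorithm* takes its pilot sample and folds from these lists, whether or not those entries were observed. Given the auxiliary half, it uses independent samples of fixed sizes.

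As in Wang et al. (2022), define the deficit
$$D(z)=r_z+p_z^\top\underline V_{h+1}-\underline Q(z).$$
Let $\sigma_z^2=\mathrm{Var}_{p_z}(\underline V_{h+1})$.

**Lemma B.1.** *The real and ideal algorithms agree with probability at least $1-2Ze^{-\iota}$. For the ideal algorithm, the following event $\mathcal E$ has probability at least $1-6Ze^{-\iota}$: for every $z$,*
$$\bar n(z)\ge\frac{Nd^\mu(z)}{288},\qquad 0\le D(z)\le3\sigma_z\sqrt{\frac\iota{\bar n(z)}}+\frac{16H\iota}{\bar n(z)}.\tag{7}$$
*The event $\mathcal E$ depends only on the auxiliary half and the pilot samples.*

*Proof.* Both counts of $z$ are binomial with mean $\lambda=Nd^\mu(z)/2$. Chernoff bounds give three facts.

- If $\lambda\ge12\iota$, then $N^{\rm aux}\le3\lambda/2$ and $N^{\rm main}\ge\lambda/2$, except with probability $2e^{-\iota}$. In that case $2n\le N^{\rm main}$.
- If $\lambda<12\iota$, then $n=0$, except with probability $2^{-72\iota}$.
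- If $\lambda>144\iota$, then $n\ge\lambda/12-1\ge\lambda/144$, except with probability $e^{-\iota}$. For smaller $\lambda$, the bound $\bar n\ge\lambda/144$ is automatic.

These prove the claims about counts.

If $n(z)=0$, then $0\le D(z)\le H$, which suffices. Otherwise $n(z)\ge\iota>2$. Given the auxiliary half, $\underline V_{h+1}\in[0,H]^S$ is independent of the pilot sample from $z$. Theorems 4 and 10 of Maurer and Pontil (2009) give, except with probability $5e^{-\iota}$,
$$|(\hat p_z-p_z)^\top\underline V_{h+1}|\le\sqrt{\frac{2\hat\sigma_z^2\iota}{n}}+\frac{7H\iota}{3(n-1)},\qquad\hat\sigma_z\le\sigma_z+H\sqrt{\frac{2\iota}{n-1}}.$$
The first inequality places $D(z)$ between zero and twice the penalty in Step 2. The second then gives (7). ∎

From now on we analyze the ideal algorithm. We condition on an auxiliary half and pilot samples in $\mathcal E$.

### B.2 Accumulated Deficits

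**Lemma B.2.** *Start at $(h,s)$ and play a Markov policy $\pi$ against $\underline\nu$. Let $\tau$ be the hitting time of a set of step-state pairs, capped at $H+1$. With expectations over this trajectory, put*
$$X=\mathbb E\sum_{k=h}^{\tau-1}D(z_k),\qquad R=\mathbb E\sum_{k=h}^{\tau-1}\frac1{\bar n(z_k)}.$$
*Then $\min\{X,H\}\le61H\sqrt{\iota R}$.*

*Proof.* Write $v_k=\underline V_k(s_k)$, $M_k=\mathbb E[v_{k+1}\mid s_k]$ and $\bar D_k=\mathbb E[D(z_k)\mid s_k]$. Since $\underline\nu$ is minimax for $\underline Q$ and rewards are nonnegative, $v_k-M_k+\bar D_k\ge0$. Therefore
$$\mathbb E[\sigma_{z_k}^2\mid s_k]\le\mathbb E[v_{k+1}^2\mid s_k]-M_k^2\le\mathbb E[v_{k+1}^2\mid s_k]-v_k^2+2H(v_k-M_k+\bar D_k).$$
Summing gives $\mathbb E\sum_{k<\tau}\sigma_{z_k}^2\le3H^2+2HX$. By (7) and Cauchy–Schwarz,
$$X\le3\sqrt{\iota R(3H^2+2HX)}+16H\iota R\le3\sqrt3\,H\sqrt{\iota R}+\frac X2+25H\iota R.$$
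So $X\le11H\sqrt{\iota R}+50H\iota R$. This proves the claim when $\iota R\le1$, and the claim is trivial otherwise. ∎

### B.3 Properties of the Stopped Game

Define $R_{H+1}=0$ and
$$R(z)=\frac1{\bar n(z)}+p_z^\top R_{h+1},\qquad R_h(s)=\max_b\sum_a\pi_h^*(s)_a\,R(h,s,a,b).$$
Thus $R_h(s)$ is the largest expected sum of $1/\bar n$ that an opponent of $\pi^*$ can force from $(h,s)$.

**Lemma B.3.** *Suppose $\mathrm{gap}_{\min}\ge\Delta$ and $C_0\ge640^2$.*

1. *We have $\underline V\le V^\circ\le V^*$ and $V_h^*(s)-\underline V_h(s)\le61H\sqrt{\iota R_h(s)}$.*
2. *For every $\nu$, $V_0^{\pi^\circ,\nu}\ge p_0^\top V_1^\circ$.*
3. *The stopped game satisfies the hypothesis of Lemma 6.2 with $\gamma=\Delta/4$.*
4. *Fix $(h,s)$. Suppose $n(z)\ge n_0$ and $R(z)\le H/n_0$ for all $z=(h,s,a,b)$ with $a\in\operatorname{supp}\pi_h^*(s)$. Then $(h,s)$ is trusted and $I_h(s)=\operatorname{supp}\pi_h^*(s)$.*

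*Proof.* (1) Since $D\ge0$, backward induction gives $\underline Q\le Q^*$. It also gives $\underline Q\le Q^\circ\le Q^*$ on the retained rows of trusted states. Those rows contain the support of $\underline\pi$, and deleting rows cannot increase the value. Hence $\underline V\le V^\circ\le V^*$.

Next,
$$V_h^*(s)-\underline V_h(s)\le\pi_h^*(s)^\top\big(Q_h^*(s)-\underline Q_h(s)\big)\underline\nu_h(s),$$
and $Q^*(z)-\underline Q(z)=D(z)+p_z^\top(V_{h+1}^*-\underline V_{h+1})$. Unroll this recursion and apply Lemma B.2 with $\tau=H+1$.

(2) At every state and against every column, $\pi^\circ$ earns at least $V_h^\circ(s)$ in the matrix $(r_z+p_z^\top V_{h+1}^\circ)$. At trusted states this is the definition. At untrusted states it holds because that matrix dominates $\underline Q_h(s)$. Sum along the trajectory.

(3) Repeat the unrolling in (1) with $\pi^\circ$, stopping at the first untrusted state, where $V^\circ=\underline V$. Every earlier tuple has $n\ge n_0$. Lemma B.2 therefore gives $V^\circ-\underline V\le61H\sqrt{\iota H/n_0}$.

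Also, (7) implies $D(z)\le19H\sqrt{\iota/\bar n(z)}$. On the retained rows we obtain
$$0\le Q^\circ-\underline Q\le80H\sqrt{\iota H/n_0}\le\Delta/8.$$
Apply Lemma A.1 to $\underline Q_h(s)$, whose gap is at least $\Delta/2$.

(4) By (1), the bound on $D$ and Jensen's inequality, $Q^*(z)-\underline Q(z)\le80H\sqrt{\iota R(z)}$. This is at most $\Delta/8$ on the support rows of $\pi_h^*(s)$, and $\underline Q\le Q^*$ everywhere. By Lemma A.1, $\underline Q_h(s)$ has the same supports as $Q_h^*(s)$ and gap at least $3\Delta/4$. ∎

### B.4 The Algorithm Plays the Stopped Game

**Proposition B.4.** *Let $C_0$ be sufficiently large. With expectation over the folds, every opponent $\nu$ satisfies*
$$\mathrm{TV}\big(\mathbb E[\mathbb P^{\hat\pi,\nu}],\ \mathbb P^{\pi^\circ,\nu}\big)\le15H^2Ze^{-\iota}.$$

*Proof.* Fix a fold $t$, and put $\rho=\Delta/72$. Every active tuple has at least
$$m=\lfloor n_0/H\rfloor\ge C_0H^2\iota/(2\Delta^2)$$
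samples in this fold. For an active $z$ at step $k$, define
$$\xi(z)=(\tilde p_z-p_z)^\top\tilde V_{k+1}.$$
The complex pass is then the recursion of Lemma 6.2 with perturbation $\xi$, as long as its systems are nonsingular.

Let $\xi^k$ and $\xi^{\ge k}$ be the restrictions of $\xi$ to step $k$ and to steps at least $k$, extended by zero. We use two properties of the norm. First, an array supported on one step has $\|\cdot\|_*=\|\cdot\|_\infty$. Second, by the Markov property, setting an initial block of steps to zero cannot increase $\|\cdot\|_*$.

Let $\mathcal F_k$ be generated by the fold's samples at steps at least $k$. Define
$$\mathcal G_k=\{\|\xi^{\ge k}\|_*\le\rho/3\}\in\mathcal F_k.$$
Then $\mathcal G_k\subseteq\mathcal G_{k+1}$, and $\mathcal G_{H+1}$ always holds. On $\mathcal G_{k+1}$, Lemma 6.2 applied to $\xi^{\ge k+1}$ gives $|\tilde V_{k+1}-V_{k+1}^\circ|\le2\rho$.

**Step 1: concentration.** For an active $z$ at step $k$, let
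$$Y_{z,i}=\mathbb I_{\mathcal G_{k+1}}\big(\tilde V_{k+1}(s'_{z,i})-p_z^\top\tilde V_{k+1}\big).$$
Let $\bar\xi(z)$ be the weighted sum of the $Y_{z,i}$. Since the weights sum to 1, $\bar\xi(z)=\mathbb I_{\mathcal G_{k+1}}\xi(z)$. Given $\mathcal F_{k+1}$, the variables $Y_{z,i}$ at step $k$ are independent and centered, and
$$|Y_{z,i}|\le2H,\qquad\mathbb E\big[|Y_{z,i}|^2\mid\mathcal F_{k+1}\big]\le2\,\mathrm{Var}_{p_z}(V_{k+1}^\circ)+1.$$

We use the following consequence of Theorem 3.4 of Pinelis (1994). Suppose a Hilbert-space martingale starts at zero, has increments of norm at most $\alpha$, and has conditional second moments summing to at most $\beta$. Then its final norm exceeds $u$ with probability at most $2\exp\big(-u^2/(2\beta+2\alpha u/3)\big)$.

Fix a trusted $(h,s)$. View $\sum_{k=h}^{\tau-1}\bar\xi(z_k)$ as an element of the $L^2$ space of trajectories under $\mathbb E_{h,s}^\circ$. Reveal the fold's samples one at a time, from step $H$ downward. This expresses the element as the end of a martingale whose increments have norm at most $8H/m$.

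The return $\sum_{k=h}^{\tau-1}r_{z_k}+V_\tau^\circ(s_\tau)$ lies in $[0,H]$. The law of total variance therefore gives
$$\mathbb E^\circ_{h,s}\sum_{k=h}^{\tau-1}\mathrm{Var}_{p_{z_k}}(V_{k+1}^\circ)\le H^2/4.$$
So the conditional second moments sum to at most $(16/m)(H^2/2+H)\le24H^2/m$. The same two bounds hold for each scalar $\bar\xi(z)$.

A union bound over at most $2Z$ martingales gives, for large $C_0$,
$$\Pr\big(\|\bar\xi\|_*>\rho/3\big)\le4Z\exp\Big(-\frac{m\rho^2}{486H^2}\Big)\le4Ze^{-\iota}.$$
Suppose $\|\bar\xi\|_*\le\rho/3$. If $\mathcal G_{k+1}$ holds, then $\xi^{\ge k}=\bar\xi^{\ge k}$, so $\mathcal G_k$ holds. By downward induction, $\Pr(\mathcal G_1^c)\le4Ze^{-\iota}$.

**Step 2: bias.** Fix a trusted $(t,s)$ and $a\in I_t(s)$, and write $x=\pi_t^\circ(s)_a$. Let $X_k$ be the entry $x_t^{\xi^{\ge k}}(s)_a$, defined when $\|\xi^{\ge k}\|_*\le\rho$. Then $X_{H+1}=x$, and $X_1=\tilde x_t(s)_a$ on $\mathcal G_1$.

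Condition on $\mathcal F_{k+1}$ and suppose $\mathcal G_{k+1}$ holds. For an array $\zeta$ on step $k$, let $F(\zeta)$ be the same entry under the perturbation $\xi^{\ge k+1}+\zeta$. By Lemma 6.2, $F$ is holomorphic and bounded by $3x/2$ on $\{\|\zeta\|_\infty<2\rho/3\}$. It satisfies $F(0)=X_{k+1}$ and $F(\xi^k)=X_k$.

Apply Lemma 6.3 with $\lambda=2\rho/3$ and $M=2H$. For large $C_0$,
$$\Big|\mathbb E\big[X_k\,\mathbb I\{\|\xi^k\|_\infty\le\rho/3\}\mid\mathcal F_{k+1}\big]-X_{k+1}\Big|\le\tfrac32x\cdot13Ze^{-\iota}.$$
Since $\mathcal G_k\subseteq\mathcal G_{k+1}\cap\{\|\xi^k\|_\infty\le\rho/3\}$, it follows that
$$\big|\mathbb E[X_k\mathbb I_{\mathcal G_k}]-\mathbb E[X_{k+1}\mathbb I_{\mathcal G_{k+1}}]\big|\le\tfrac32x\big(13Ze^{-\iota}+\Pr(\mathcal G_{k+1}\setminus\mathcal G_k)\big).$$

Sum over $k$ and $a$. On $\mathcal G_1$, Lemma 6.2 shows that $\mathrm{Re}\,\tilde x_t(s)$ is a probability vector, so it equals $\hat\pi_t(s)$. Taking real parts and accounting for $\mathcal G_1^c$,
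$$\mathrm{TV}\big(\mathbb E\hat\pi_t(s),\pi_t^\circ(s)\big)\le\tfrac12\big(\tfrac32(13H+4)+4\big)Ze^{-\iota}\le15HZe^{-\iota}.$$
At untrusted states, $\hat\pi_t(s)=\pi_t^\circ(s)$.

**Step 3: trajectories.** The policy $\hat\pi_t$ depends only on fold $t$. For every fixed trajectory, independence gives
$$\mathbb E\prod_t\hat\pi_t(s_t)_{a_t}=\prod_t\mathbb E\hat\pi_t(s_t)_{a_t}.$$
So $\mathbb E[\mathbb P^{\hat\pi,\nu}]$ is the trajectory law of the Markov policy $\mathbb E\hat\pi$ against $\nu$, even when $\nu$ depends on the history. Coupling this policy with $\pi^\circ$ over the $H$ steps completes the proof. ∎

Together with the failure probabilities in Lemma B.1, the total error is at most
$$(15H^2+8)Ze^{-\iota}\le\delta.\tag{8}$$

### B.5 Proof of Theorem 4.1

Take $N\ge288n_0/P$. By (7), every reachable tuple has $\bar n(z)\ge n_0>\iota$, and so $n(z)\ge n_0$.

At a reachable state, every tuple whose learner action lies in the support of $\pi^*$ is reachable, and so are its successor states. Hence $R(z)\le H/n_0$ for every reachable tuple. By Lemma B.3(4), every reachable state is trusted and has the correct row support. This proves the claim about supports.

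Backward induction now gives $V^\circ=V^*$ and $\pi^\circ=\pi^*$ at reachable states. Thus $\mathbb P^{\pi^\circ,\nu}=\mathbb P^{\pi^*,\nu}$ for all $\nu$. Proposition B.4 and (8) give $\mathrm{Err}\le\delta$.

On $\mathcal E$, the complex pass at a reachable state uses only values at reachable states, and the output never leaves the reachable states. Trusting every state therefore produces the same play. ∎

### B.6 Proof of Theorem 5.1

As in the deficit thresholding of Wang et al. (2022), small errors cost nothing and large errors are bounded by their squares. Put $\Lambda=61H\sqrt{\iota n_0/\kappa}$. We show by backward induction that
$$V_h^*(s)-V_h^\circ(s)\le\Lambda R_h(s).$$

If $R_h(s)>\kappa/n_0$, then Lemma B.3(1) bounds the left side by $61H\sqrt{\iota R_h(s)}\le\Lambda R_h(s)$.

Otherwise, $R(z)\le1/n_0$ on all the support rows of $\pi_h^*(s)$, which also forces $n(z)\ge n_0$ there. By Lemma B.3(4), the state is trusted and retains exactly those rows. Restricting to them,
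$$V_h^*(s)-V_h^\circ(s)\le\pi_h^*(s)^\top\big(Q_h^*(s)-Q_h^\circ(s)\big)\nu_h^\circ(s)\le\Lambda R_h(s),$$
by the induction hypothesis.

The quantity $p_0^\top R_1$ is attained by a deterministic Markov opponent. Against that opponent, $\pi^*$ visits at most $HSK$ tuples. By (7), each contributes at most $288C^*/N$. Lemma B.3(2), Proposition B.4 and (8) give
$$\mathrm{Subopt}\le\frac{288\,\Lambda HSKC^*}N+H\delta,$$
which is the stated bound.

It remains to bound $\kappa$. Suppose $x=\pi_h^*(s)$ has at least two support actions, and restrict $Q=Q_h^*(s)$ to the supports. In the notation of Appendix A.2, $u'=-\Gamma^\top e_a$ satisfies $Qu'=x_a\mathbf 1-e_a$. Two coordinates of this vector differ by 1. The entries of $Q$ lie in $[0,H]$, so (5) gives $1\le H\|u'\|_1\le2Hx_a/\Delta$. ∎

## C Proofs of the Lower Bounds

We use the following bound for $0\le\theta\le1/8$:
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\theta)\,\big\|\,\mathrm{Ber}(\tfrac12-\theta)\big)=2\theta\log\frac{1+2\theta}{1-2\theta}\le11\theta^2.$$

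### C.1 Construction of the Games and Behavior Policy

Let $H\ge3$, $L=\lfloor H/2\rfloor$, $G=H-L-1$ and $|\phi|\le\Delta/2$. The states are $s_0,s_+,s_-,s_{\rm good},s_{\rm bad}$, and play starts at $s_0$.

- At $s_0$ and step $h\le L$, the learner picks $a\in\{-1,1\}$ and the opponent picks *wait* or *stop*. Waiting pays $\frac12+\Delta a$ and stays at $s_0$. Stopping pays $\frac12-\Delta a$ and moves to $s_+$ if $h$ is even, or to $s_-$ if $h$ is odd.
- At $s_\pm$ and step $h\le L$, only the learner has a choice. *Keep* pays $\frac12$ and stays. *Leave* pays 0 and moves to $s_0$.
- Step $L+1$ pays 0. It moves to $s_{\rm good}$ with probability $\frac12$ from $s_0$, and with probability $\frac12\pm\phi/G$ from $s_\pm$. Otherwise it moves to $s_{\rm bad}$.
- During the last $G$ steps, $s_{\rm good}$ pays 1 per step.

Wherever nothing is specified, each player has one action, the reward is 0 and the state stays fixed.

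**Equilibrium.** Put $v_h=(L+1-h+G)/2$ and $U_h=(-1)^h\phi$. Let $\alpha_{L+1}=0$ and $\alpha_h=(1-\alpha_{h+1})/2$, so that $\alpha_h\in[0,\frac12]$. We verify by backward induction that, for $h\le L+1$,
$$V_h^*(s_\pm)=v_h\pm\phi,\qquad V_h^*(s_0)=v_h+\alpha_hU_h.$$

At $s_\pm$, keeping beats leaving by at least $\frac12-\frac32|\phi|\ge\Delta$. At $s_0$, the two columns pay $v_h+\Delta a-\alpha_{h+1}U_h$ and $v_h-\Delta a+U_h$. The opponent mixes equally, and the learner's action has mean
$$\bar a_h=\frac{(1+\alpha_{h+1})(-1)^h\phi}{2\Delta},\qquad|\bar a_h|\le\frac38.\tag{9}$$
This gives the claimed value.

**Gap.** A deviation at $s_0$ costs the learner $2\Delta$ times its total variation size. It costs the opponent at least $2\Delta(1-\frac38)$ times its size. Thus $\mathrm{gap}_{\min}\ge\Delta$.

**Coverage.** Under $\mu$, the learner acts uniformly and the opponent stops with probability $8P$. The total mass $y_h$ on $s_\pm$ satisfies $y_{h+1}\le y_h/2+8P$. So $y_h\le16P\le\frac12$, and $s_0$ has mass at least $\frac12$ up to step $L+1$.

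A reachable $(h,s_\pm)$ can be entered by a stop at step $h-1$ or $h-2$. It therefore has mass at least $2P$, and its reachable tuple has mass at least $P$. Tuples at $s_0$ have mass at least $2P$, and each final state has mass at least $\frac14$. So the uniform coverage is at least $P$.

**Information.** Only the transitions out of $s_\pm$ at step $L+1$ depend on $\phi$. Hence
$$\mathrm{KL}(\mathcal D_\phi\,\|\,\mathcal D_{-\phi})\le176\,NP\phi^2/G^2.\tag{10}$$

### C.2 Proof of Theorem 7.1

**The term $H^3$.** Suppose $H\ge128$, and take $\phi=4\Delta/\sqrt L\le\Delta/2$. Let the opponent always wait, and put $Y=\sum_{h\le L}(-1)^ha_h$.

Under $\pi^*$, the summands are independent. By (9), the mean of $Y$ is at least $2\sqrt L$ in the game $\phi$, and at most $-2\sqrt L$ in the game $-\phi$. By Hoeffding's inequality, the probabilities of $\{Y>0\}$ in the two games differ by at least $1-2e^{-2}$.

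If $\mathrm{Err}\le1/8$ in both games, the corresponding probabilities for the algorithm differ by at least $\frac34-2e^{-2}>0.47$. Against this opponent, the law of $Y$ given the dataset does not depend on the game. So the two dataset laws have total variation distance above $0.47$. Pinsker's inequality and (10) give
$$N\ge c\,\frac{LG^2}{P\Delta^2}=\Omega\Big(\frac{H^3}{P\Delta^2}\Big).$$

If the opponent observes $T$ episodes, take $\phi=4\Delta/\sqrt{TL}$ and sum $Y$ over the episodes. Waiting reveals nothing about $\phi$ to the learner. The same argument then gives $\Omega(TH^3/(P\Delta^2))$.

**The logarithmic term.** Consider an MDP with three initial actions and no later choices. Two of them lead to $s_{\rm good}$ with probabilities $\frac12+\theta$ and $\frac12-\theta$, in an unknown order, where $\theta=\Delta/(2(H-1))$. Otherwise they lead to $s_{\rm bad}$, as the third action always does. The state $s_{\rm good}$ pays 1 in each of the remaining $H-1$ steps, and all other rewards are 0.

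The behavior policy takes each of the first two actions with probability $P$. The gap is $\Delta$ and the uniform coverage is $P$.

The two dataset laws have KL divergence at most $22NP\theta^2$. By the Bretagnolle–Huber inequality, on one of the two instances the algorithm misses the optimal action with probability at least
$$\tfrac14\exp(-22NP\Delta^2/H^2).$$
This is a lower bound on both $\mathrm{Err}$ and $\mathrm{Subopt}/\Delta$, which proves both logarithmic bounds. For $H<128$, it also supplies the $H^3$ term after adjusting $c$. ∎

### C.3 Proof of Proposition 7.2

Use the construction of C.1 with $H=3$, $\Delta=1/4$, $P=1/32$ and $\phi=1/(8\sqrt N)$. A policy whose first action has mean $\hat a$ loses $\Delta|\hat a-\bar a_1|$ against its best response. By (9), its losses in the games $\phi$ and $-\phi$ sum to at least $\phi$.

By (10) and Pinsker's inequality, the dataset laws have total variation distance at most $1/2$. The two expected losses therefore sum to at least $\phi/2$, so one of them is at least $\phi/4$. ∎

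### C.4 Proof of Proposition 7.3

The first step is a $2\times2$ game with reward 0, and the behavior policy is uniform. The second step pays 1 at a good state and 0 at a bad state. The probabilities of reaching the good state are
$$\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac14\begin{pmatrix}\theta&0\\-1&1\end{pmatrix}.$$
The value is $\frac12+\frac{\theta}{4(2+\theta)}$.

Let $x_N(\theta)$ be the overall probability that the algorithm plays the second row. On $\mathcal M_0$ we have $\mathrm{Subopt}=x_N(0)/4$. On $\mathcal M_\theta$, the second column gives
$$\mathrm{Subopt}\ge\frac14\Big(\frac\theta{2+\theta}-x_N(\theta)\Big).$$
The likelihood ratio of one trajectory is at most $1+\theta/2$, so $x_N(\theta)\le e^{N\theta/2}x_N(0)$. Suppose $x_N(0)=O(e^{-\beta N})$ for some $\beta>0$, and take $\theta=\min\{\beta,1\}$. Then $x_N(\theta)\to0$, and $\mathrm{Subopt}$ on $\mathcal M_\theta$ stays bounded away from zero for large $N$. ∎

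## D Upper Bound without a Gap

We use two standard facts from real algebraic geometry (Bochnak et al., 1998, Chapters 2 and 9; van den Dries and Miller, 1996, Section 4).

- *Choice.* A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
- *Stratification.* The domain of a semialgebraic map has a finite partition into embedded real-analytic submanifolds, called strata. On each stratum the map is analytic and each of its coordinates has constant sign. If a stratum meets the closure of a different stratum, the latter has larger dimension.

**Lemma D.1.** *Let $\mathcal X$ and $\Omega$ be finite. Let $F:\mathcal P(\mathcal X)\to\mathcal P(\Omega)$ be semialgebraic, and let $0\le g(N)=o(N)$. There is an algorithm that maps $N$ independent draws from $q$ to an element of $\Omega$ with the following property. For every fixed $q$, the law of the output is within total variation $o(e^{-g(N)})$ of $F(q)$.*

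*Proof.* Stratify the domain of $F$. The nearest-point projection onto a stratum $\Sigma$ is analytic on a neighborhood of $\Sigma$. Compose it with $F$ and complexify. This gives a holomorphic map $F_\Sigma$ on a complex neighborhood $U_\Sigma$ of $\Sigma$, which agrees with $F$ on $\Sigma$.

We may assume that every component of $U_\Sigma$ meets $\Sigma$. By the identity theorem, the coordinates of $F_\Sigma$ sum to 1, and those that vanish on $\Sigma$ vanish identically.

Put $\eta_N=((1+g(N))/N)^{1/4}$. The algorithm proceeds as follows.

1. Compute the empirical law $\hat q$ of the first half of the sample. Choose a stratum $\hat\Sigma$ of least dimension among those within sup-norm distance $\eta_N$ of $\hat q$.
2. Compute the empirical law $\tilde q$ of the second half, using the weights (1).
3. If $\tilde q\in U_{\hat\Sigma}$ and $\mathrm{Re}\,F_{\hat\Sigma}(\tilde q)$ is a distribution, sample from it. Otherwise output anything.

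Fix $q$, and let $\Sigma$ be its stratum. By Hoeffding's inequality, $\|\hat q-q\|_\infty\le\eta_N$ except with probability $2|\mathcal X|e^{-N\eta_N^2}=o(e^{-g(N)})$. For large $N$, any other stratum within $2\eta_N$ of $q$ has $q$ in its closure, and so has larger dimension. Thus $\hat\Sigma=\Sigma$ on this event.

Choose $\lambda\in(0,1]$ so that the complex polydisc of radius $\lambda$ around $q$ lies in $U_\Sigma$, and so that on this polydisc
$$|F_\Sigma(\cdot)_\omega-F(q)_\omega|\le F(q)_\omega/2\quad\text{for all }\omega\in\Omega.$$
Then $\mathrm{Re}\,F_\Sigma$ is a distribution throughout the polydisc. Apply Lemma 6.3 with $\zeta=\tilde q-q$, first to the constant 1 and then to each coordinate of $\frac23F_\Sigma(q+\cdot)$. Given $\hat\Sigma=\Sigma$, the output law is exponentially close in $N$ to $F(q)$. ∎

**Proof of Theorem 5.2.** Let $\mathcal X$ be the set of trajectories, and let $\Omega$ be the set of deterministic history-dependent learner policies. By Kuhn's theorem, policies are equivalent to distributions on $\Omega$.

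For $q\in\mathcal P(\mathcal X)$, define a game $\mathcal M_q$ whose initial law is that of $q$. A tuple with positive $q$-probability keeps its reward and uses the conditional next-state law under $q$. Any other tuple ends the episode with no further reward.

The payoffs of deterministic policy pairs in $\mathcal M_q$ are piecewise rational in $q$. So the maximin distributions form a semialgebraic set-valued map with nonempty values. Let $F$ be a semialgebraic selection.

Now let $q$ be the true law of a logged trajectory. Every policy pair earns at most as much in $\mathcal M_q$ as in the true game. The covered optimal policy earns the same in both, against every opponent. Therefore $F(q)$ guarantees at least $V_0^*$ in the true game. Lemma D.1 gives $\mathrm{Subopt}\le H\cdot o(e^{-g(N)})$, which proves the first claim.

For a constrained MDP, let a tuple of zero probability also incur cost $H$ in every constraint. Let $F(q)$ be a semialgebraic selection of an optimal feasible distribution in $\mathcal M_q$, and a fixed distribution when none is feasible.

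For the true $q$, passing to $\mathcal M_q$ can only lower rewards and raise costs. It changes neither for the covered optimal policy. So $F(q)$ is feasible and optimal in the true problem. Total rewards and costs in the true problem lie in $[0,H]$, so Lemma D.1 gives both remaining bounds. ∎
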